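# CYCLIC NEAREST POINT PROJECTIONS IN BANACH SPACES: VON NEUMANN'S THEOREM FAILS IN $\ell_p$ FOR $1<p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether cyclic nearest point projections converge in Banach spaces when no hybrid or shrinking correction is added. For every $1<p<\infty$, $p\neq2$, we construct two closed linear subspaces of $\ell_p$ and an orbit of alternating projections which tends to infinity, while its steps stay bounded away from zero. It follows that, for these $p$, the alternating algorithm of best approximation and the method of alternating generalized projections can both fail to converge in norm for two subspaces. Unbounded orbits for two subspaces exist in every uniformly convex space in which such an $\ell_p$ is finitely representable. We also prove that a smooth, strictly convex and reflexive space of dimension at least three is a Hilbert space if and only if all cyclic orbits for three closed hyperplanes through the origin are bounded.

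**Key Words and Phrases:** Alternating projections, generalized projection, metric projection, split feasibility problem, uniformly convex space.

**2020 Mathematics Subject Classification:** 41A65, 46B20, 46C15, 47J25, 90C25.

## 1. Introduction

Let $E$ be a strictly convex and reflexive Banach space, and let $L_0,\dots,L_m$ be closed convex sets with a common point. The method of cyclic projections looks for such a point by applying the nearest point (metric) projections $P_{L_0},\dots,P_{L_m}$ in turn. In Hilbert space the method converges in norm for two linear subspaces (von Neumann [15]) and for finitely many (Halperin [10]). For convex sets it converges weakly (Bregman [5]), though not always in norm (Hundal [11]).

In Banach spaces, convergence theorems for metric projections usually involve a correction. Reich and Tuyen [20], for example, solve the split common zero point problem with multiple output sets in a uniformly convex and smooth space. They evaluate metric projections or resolvents cyclically, but use the results only to build half-spaces. The next iterate is the projection of the initial point onto an intersection of half-spaces. It is natural to ask whether this correction is needed, at least for linear subspaces.

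Stiles [21] showed that, in dimension at least three, the validity of the formula $(P_MP_N)^nx\to P_{M\cap N}x$ for all subspaces characterizes Hilbert space. This leaves the possibility that the iterates converge to some other point of $M\cap N$. Bruck and Reich [6] proved norm convergence for products of linear projections of norm one in uniformly convex spaces. Metric projections, however, are in general neither linear nor nonexpansive.

A closely related method is the *alternating algorithm*, which iterates $(I-P_M)(I-P_N)$ in order to find the error of best approximation from $\overline{M+N}$. In a uniformly convex and uniformly smooth space it converges when $M+N$ is closed (Deutsch [8]; see also [9]). Pinkus [18] treated finitely many subspaces with closed sum, and Bargetz and Medjic [3] obtained rates. The dual method uses Alber's generalized projections [1], for which weak convergence theorems hold under additional assumptions [2, 19]. To our knowledge, convergence in norm for two arbitrary closed subspaces of $L_p$, $p\ne2$, had not been decided for any of these three methods.

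In this paper we show that all three fail, for every $1<p<\infty$ with $p\ne2$. In our main example (Theorem 3.1), the alternating projections tend to infinity, and each iterate is at distance at least $1/2$ from the other subspace. Theorem 3.2 gives unbounded orbits in every uniformly convex space in which such an $\ell_p$ is finitely representable. Theorem 3.3 shows that three hyperplanes produce exponential divergence in every smooth, strictly convex and reflexive space of dimension at least three which is not a Hilbert space. Section 4 contains the applications.

Our construction uses the known fact that many small projections can turn a vector with almost no loss of length. This idea underlies the examples of Hundal [11], Paszkiewicz [17], and Kopecká and Müller [13]. Those examples need either a nonlinear set, or at least three subspaces and a specially chosen order. Here there are only two subspaces, and the curvature of the norm switches the small projections off one after another.

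## 2. Preliminaries

All spaces are real. We write $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$, and $J$ for the normalized duality mapping. If $E$ is smooth, strictly convex and reflexive, then $J$ is a homogeneous bijection. In this case, for a closed subspace $L$,
$$z=P_Lx\iff z\in L\ \text{ and }\ J(x-z)\in L^\perp. \tag{2.1}$$
The mapping $P_L$ is homogeneous, $\|P_Lx\|\le2\|x\|$, and $P_L(x+z)=P_Lx+z$ for $z\in L$. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.

**Lemma 2.1.** (see, for example, [4, Chapter 2]) *Let $E$ be uniformly convex.*

i) *The projections onto the closed subspaces of $E$ are uniformly equicontinuous on each ball about the origin, with a modulus which depends only on the radius and on the modulus of convexity.*

ii) *If closed subspaces $L_k$ increase and $L=\overline{\bigcup_kL_k}$, then $P_{L_k}x\to P_Lx$ for every $x$.*

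Given closed subspaces $M,N$ and $x_0\in M$, the *alternating orbit* of $x_0$ is defined by $x_{2n+1}=P_Nx_{2n}$ and $x_{2n+2}=P_Mx_{2n+1}$. Put $d_n=(-1)^n(x_{n+1}-x_n)$. Then
$$d_n\in M+N,\qquad d_{2n+1}=(I-P_M)d_{2n},\qquad d_{2n+2}=(I-P_N)d_{2n+1}. \tag{2.2}$$

**Lemma 2.2.** *Let $E$ be uniformly convex and uniformly smooth. If $\inf_n\|d_n\|>0$, then $\operatorname{dist}(x_n,M\cap N)\to\infty$, and $\{d_n\}$ has no norm convergent subsequence.*

*Proof.* By (2.2), $\|d_{n+1}\|\le\|(d_n+d_{n+1})/2\|\le\|d_n\|$. Hence $d_n-d_{n+1}\to0$, and so $Jd_n-Jd_{n+1}\to0$. By (2.1), $Jd_n$ annihilates $N$ for even $n$ and $M$ for odd $n$. Therefore
$$\|d_n\|^2=|\langle x_n-u,Jd_n-Jd_{n+1}\rangle|\qquad\text{for all }u\in M\cap N.$$
This proves the first assertion. A norm cluster point $d$ would satisfy $d\in\overline{M+N}$ and $Jd\in M^\perp\cap N^\perp$. Thus $d=0$, which is impossible. □

Fix $1<p<\infty$, and put $q=p/(p-1)$, $p_-=\min\{p,2\}$ and $p_+=\max\{p,2\}$. Let $\psi(t)=|t|^{p-1}\operatorname{sign}t$, so that $|\psi^{-1}(t)|=|t|^{q-1}$. We apply $\psi$ to vectors coordinatewise. In $\ell_p$, (2.1) holds with $\psi$ in place of $J$.

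We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Here and below, the positive constants $c$ and $C$ depend only on $p$.

**Lemma 2.3.** *For $(a,h)\ne(0,0)$,*
$$\psi(a+h)-\psi(a-h)=\lambda h,\qquad \psi(a+h)+\psi(a-h)=\lambda'a, \tag{2.3}$$
*with positive numbers $\lambda,\lambda'\asymp(|a|+|h|)^{p-2}$. For $x,x'\in\ell_p^2$ of norm at most $2$,*
$$\|x-x'\|^{p_+}\lesssim\langle x-x',\psi(x)-\psi(x')\rangle\lesssim\|x-x'\|^{p_-}. \tag{2.4}$$

*Proof.* On the compact set $|a|+|h|=1$, the quotient $(\psi(a+h)-\psi(a-h))/h$ extends to a positive continuous function. Homogeneity gives the first formula, and interchanging $a$ and $h$ gives the second. Applying the first formula in each coordinate gives (2.4). □

We also need two known results.

**Lemma 2.4.** (Odell, Rosenthal and Schlumprecht [16]) *Given $m\in\mathbb N$ and $\eta>0$, there is $n$ such that every $2$-Lipschitz real function on $\ell_p^n$ has oscillation less than $\eta$ on the unit sphere of some subspace spanned by $m$ disjointly supported nonzero vectors.*

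**Lemma 2.5.** (Kakutani [12]) *If every two-dimensional subspace of a three-dimensional normed space is the range of a linear projection of norm one, then the space is Euclidean.*

## 3. Main results

### 3.1. Two subspaces of $\ell_p$

**Theorem 3.1.** *Let $1<p<\infty$, $p\ne2$. There are closed linear subspaces $M,N$ of $\ell_p$ and a point $x_0\in M$ whose alternating orbit satisfies*
$$\|x_{n+1}-x_n\|\ge\tfrac12\quad\text{for all }n,\qquad \operatorname{dist}(x_n,M\cap N)\to\infty.$$
*In particular, $\|x_n\|\to\infty$. The same is true in every infinite-dimensional space $L_p(\mu)$.*

We first describe the mechanism. The main part $y$ of the vector $d_n$ can move in certain directions $b_j$. By (2.3), its speed in the direction $b_j$ depends on a small auxiliary coordinate $a_j$ of $d_n$. Once the direction $b_j$ has been used, we almost stop the motion along it, by letting $a_j$ decay if $p<2$ and grow if $p>2$. The directions then act one at a time, and carry $y$ from each unit vector of $\ell_p$ to the next with summable losses.

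*Proof.* Every infinite-dimensional $L_p(\mu)$ contains $\ell_p$ isometrically. In view of Lemma 2.2, it suffices to obtain the lower bound for the steps in $\ell_p$. We give the construction and then establish six claims.

**The path.** Fix an integer $r$ with $r(p_--1)\ge2$. Divide the positive integers into consecutive intervals $I_1,I_2,\dots$ with $|I_k|=k^r$. For $j\in I_k$, put $k(j)=k$ and $j^*=\max I_{k+1}$. Then
$$i/j\to1\quad\text{as }j\to\infty,\ \text{ uniformly for }|k(i)-k(j)|\le2. \tag{3.1}$$
We use only the indices $k\ge k_0$ and $j\ge j_0:=\min I_{k_0}$. The integer $k_0$ will be enlarged finitely many times, and no constant depends on it.

Let $e_k$ be distinct unit coordinate vectors. If $j$ is the $l$-th element of $I_k$, let $u_j$ be the normalization of
$$(1-lk^{-r})e_k+lk^{-r}e_{k+1}.$$
Put $u_{j_0-1}=e_{k_0}$ and $\varphi_j=\psi(u_j)$. Choose a unit vector $b_j\in\operatorname{span}\{e_k,e_{k+1}\}$ with $\langle b_j,\varphi_j\rangle=0$. By (2.4),
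$$0\le\alpha_j:=1-\langle u_{j-1},\varphi_j\rangle\le\langle u_j-u_{j-1},\varphi_j-\varphi_{j-1}\rangle\lesssim k^{-rp_-}.$$
Consequently,
$$\sum_{j\ge j_0}\alpha_j\to0\quad\text{and}\quad\sup_{j\ge j_0}\|\varphi_{j+1}-\varphi_j\|_q\to0\qquad\text{as }k_0\to\infty. \tag{3.2}$$

**The times.** Put
$$\theta_j=2^{j^2},\qquad\tau_j=2^j\theta_j,\qquad K_j=2^{j/2}.$$
Note that $\tau_{j-1}=2^{-j}\theta_j$. For $j>j_0$, *phase $j$* is the set of integers $\tau_{j-1}<n\le\tau_j$. Phase $j_0$ is the set $1\le n\le\tau_{j_0}$. Let $j(n)$ be the phase containing $n$, and put $j(0)=j_0$.

**The subspaces.** For each $j$ take two new coordinates, and on them put $f_j^+=(1,1)$ and $f_j^-=(1,-1)$. We define an operator $B$ with
$$Bf_j^-=\varepsilon_jb_j.$$
The remaining data depend on $p$.

- If $p<2$, take one new unit coordinate vector $c_j$ for each $j$, and set
$$Bc_j=\delta_jf_j^+,\qquad\delta_j^q=1/\theta_j,\qquad\varepsilon_j^2(2^{-j}\delta_j)^{2-p}=K_j/\theta_j.$$

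- If $p>2$, fix an integer $d\ge2$ with $d(p-2)\ge2$. For each $j\in I_k$, take new unit coordinate vectors $c_{j,1},\dots,c_{j,d}$ and $w_{j,1},\dots,w_{j,d-1}$. Put $w_{j,0}=e_k+e_{k+1}+e_{k+2}$ and $w_{j,d}=f_j^+$, and set
$$Bc_{j,l}=\delta_j(w_{j,l}-w_{j,l-1}),\qquad\varepsilon_j^q=K_j/\theta_j,\qquad\delta_j^q=1/S_j,$$
where $S_j=\theta_j(\theta_j/K_j)^{1/(pd)}$. Thus $(\theta_j/S_j)^d=\varepsilon_j^{q-1}$.

We work in $\ell_p$ over all these coordinates. Let $M$ be the closed span of the $f_j^-$ and of all the vectors $c_j$ or $c_{j,l}$. Let $V$ be the closed span of the $e_k$, the $f_j^+$ and, if $p>2$, the $w_{j,l}$. Then $\ell_p=M\oplus V$. The positive sequences $\{\varepsilon_j\}$ and $\{\delta_j\}$ are summable, so $B:M\to V$ is bounded. Hence
$$N=\{z+Bz:\ z\in M\}$$
is a closed subspace.

Two of the vectors $b_j$, $j\in I_{k_0}$, span a plane containing $e_{k_0}$. So there is a combination $z'$ of two vectors $f_j^-$ with $Bz'=e_{k_0}$. Put $z_0=z'$ if $p>2$, and $z_0=z'+\sum_j2^{-j}c_j$ if $p<2$. Then $\|Bz_0\|\le2$, and $\|Bz_0\|=1$ if $p>2$. We take $x_0=z_0$ and write $z_n=x_{2n}$.

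We use the following notation:

- $y(n)$ is the component of $Bz_n$ in the closed span of the $e_k$;
- $a_j(n)$ is the coefficient of $f_j^+$ in $Bz_n$;
- $h_j(n)$ is the coefficient of $f_j^-$ in $z_n-z_{n-1}$;
- $g_j(n)=\langle b_j,\psi(y(n))\rangle$ and $D_j(n)=\varepsilon_j|h_j(n)|$.

Thus $D_j(n)$ is the displacement of $y$ along $b_j$ at time $n$.

**Claim 1.** *For $n\ge1$, both steps from $z_{n-1}$ to $z_n$ have length between $\|y(n)\|$ and $\|Bz_0\|$. Moreover, $h_j(n)$ has the sign of $-g_j(n)$, and*
$$(|a_j(n)|+|h_j(n)|)^{p-2}|h_j(n)|\asymp\varepsilon_j|g_j(n)|\lesssim\varepsilon_j, \tag{3.3}$$
*where the left side is read as $0$ if $h_j(n)=0$.*

For $z\in M$ and $v\in V$ we have $\|v+z\|=\|v-z\|$, so $P_M(z+v)=z$. It follows that $P_Nz_{n-1}=z_n+Bz_n$. Up to sign, the two steps are
$$R_n=z_n-z_{n-1}+Bz_n\quad\text{and}\quad Bz_n.$$
They satisfy $\|y(n)\|\le\|Bz_n\|\le\|R_n\|\le\|Bz_{n-1}\|$. By (2.1),
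$$\langle\zeta+B\zeta,\psi(R_n)\rangle=0\qquad\text{for all }\zeta\in M. \tag{3.4}$$
For $\zeta=f_j^-$ this reads $\psi(a_j+h_j)-\psi(a_j-h_j)=-\varepsilon_jg_j$. The claim now follows from (2.3).

We next fix $\beta\in(0,1/2)$, depending only on $p$. If $p>2$, we choose it so that
$$\|y\|\le1,\quad\langle y,\varphi_i\rangle\ge1-\beta,\quad j\le i\le j^*\quad\Longrightarrow\quad\langle w_{j,0},\psi(y)\rangle\ge\tfrac12. \tag{3.5}$$
This is possible because $\langle w_{j,0},\psi(u_i)\rangle\ge1$, and uniform convexity forces $y$ to be close to $u_i$. By Claim 1, the theorem will follow once we prove, for every $\nu$, that
$$\langle y(n),\varphi_{j(n)}\rangle\ge1-\beta\qquad\text{for }0\le n\le\nu. \tag{$H_\nu$}$$

The proof rests on three estimates:

(a) $D_j(n)\lesssim K_j/\theta_j$ for all $n\ge1$;

(b) $D_j(n)\gtrsim(K_j/\theta_j)|g_j(n)|$ for $1\le n\le\theta_j$;

(c) if $(H_\nu)$ holds, then $\displaystyle\sum_{\tau_j<n\le\min\{\nu,\tau_{j^*}\}}D_j(n)\lesssim2^{-j/2}$.

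In the next two claims $j$ is fixed, and we often omit it.

**Claim 2.** *Estimates* (a)–(c) *hold if $p<2$.*

Taking $\zeta=c_j$ in (3.4), we obtain
$$a(n-1)=a(n)+\theta^{-1}\psi^{-1}\big(\psi(a(n)+h(n))+\psi(a(n)-h(n))\big).$$
Since $a(0)=2^{-j}\delta>0$, (2.3) shows that $a(n)>0$ and that $a(n-1)=(1+\rho_n)a(n)$, where
$$\rho_n\asymp\frac1\theta\left(\frac{a(n)}{a(n)+|h(n)|}\right)^{(2-p)(q-1)}.$$
So $a(n)$ decreases, and $a(n)\gtrsim a(0)$ for $n\le\theta$. By (3.3), $D(n)\gtrsim\varepsilon^2a(n)^{2-p}|g(n)|$. This proves (b).

Considering separately the cases $|h|\le a$ and $|h|>a$ in (3.3), we get
$$|h(n)|\lesssim\varepsilon a(n)^{2-p}+\varepsilon^{q-1}.$$
As long as $a(n)\ge\varepsilon^{q-1}$, this gives $|h(n)|\lesssim a(n)$, and hence $\rho_n\gtrsim1/\theta$. Thus $a(n)\le\max\{\varepsilon^{q-1},a(0)e^{-cn/\theta}\}$. Since $2+(q-1)(2-p)=q$, it follows that
$$D(n)\lesssim(K/\theta)e^{-cn/\theta}+\varepsilon^q. \tag{3.6}$$

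The definition of $\varepsilon$ gives $\varepsilon^q\le2^{Cj}\theta^{-\gamma}$, where $\gamma=(p+q-2)/2$. Here $\gamma>1$ because $p\ne2$. So (3.6) implies (a). It also bounds the sum in (c) by a constant multiple of
$$Ke^{-c2^j}+2^{Cj}\tau_{j^*}\theta_j^{-\gamma}.$$
By (3.1), this is $\lesssim2^{-j/2}$, as claimed.

**Claim 3.** *Estimates* (a)–(c) *hold if $p>2$.*

By (3.3),
$$|h(n)|\lesssim\varepsilon^{q-1},\qquad D(n)\lesssim\varepsilon^2|a(n)|^{2-p}\ \text{ if }a(n)\ne0. \tag{3.7}$$
The first inequality gives (a).

For $1\le l\le d$, let $\omega_l(n)$ be the coefficient of $w_{j,l}$ in $Bz_n$. Then $\omega_l(0)=0$ and $\omega_d=a$. Let $\sigma_l(n)=\sigma_{j,l}(n)$ be $\delta$ times the coefficient of $c_{j,l}$ in $z_n-z_{n-1}$, and put $\sigma_{d+1}=0$. For $0\le l\le d$, put $\Gamma_l(n)=\langle w_{j,l},\psi(R_n)\rangle$. The definition of $B$ and (3.4) give
$$\omega_l(n)-\omega_l(n-1)=\sigma_l(n)-\sigma_{l+1}(n),\qquad\sigma_l(n)=S^{-1}\psi^{-1}\big(\Gamma_{l-1}(n)-\Gamma_l(n)\big). \tag{3.8}$$
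Here $|\Gamma_0|\le3$, $\Gamma_l=\psi(\omega_l)$ for $1\le l<d$, and $|\Gamma_d|^{q-1}\lesssim|\omega_d|+\varepsilon^{q-1}$.

*Upper bounds.* Let $\tau_{j-1}\le n\le\tau_{j^*}$ and put $s=n/S$. By (3.1), $s$ is uniformly small when $k_0$ is large. Since $s\ge2^{-j}\theta/S$ and $\theta/S\le2^{-cj^2}$, we also have
$$\varepsilon^{q-1}=(\theta/S)^d\le s^{d-1/2}.$$
Put $W_l=\max_{n'\le n}|\omega_l(n')|$ for $1\le l\le d$, and put $W_0=1$, $W_{d+1}=0$. Summing (3.8), we get
$$W_l\le Cs\,(W_{l-1}+W_l+W_{l+1}+s^{d-1/2}),\qquad1\le l\le d,$$
where we may assume that $C\ge1$. Let $\Lambda=8C$ and $U=\max_{0\le l\le d}W_l/(\Lambda s)^l\ge1$. For $1\le l\le d$ and small $s$,
$$\frac{W_l}{(\Lambda s)^l}\le C\left(\frac U\Lambda+sU+\Lambda s^2U+s^{1/2}\right)\le\frac U2.$$
So the maximum is attained at $l=0$, and
$$W_l\lesssim(n/S)^l. \tag{3.9}$$
Taking $n=\theta$, we see that $|a(n')|\lesssim\varepsilon^{q-1}$ for all $n'\le\theta$. Since $(q-1)(p-2)=2-q$, (3.3) and (3.7) now give $D(n')\gtrsim\varepsilon^q|g(n')|$. This is (b).

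*Lower bounds.* Assume $(H_\nu)$ and put $\nu'=\min\{\nu,\tau_{j^*}\}$. By (3.5), $\Gamma_0(n)\ge1/2$ for $\tau_{j-1}<n\le\nu'$. Put $C_0=2$. We show by induction on $l=1,\dots,d$ that there are integers $C_l$, depending only on $p$, such that
$$\omega_l(n)\gtrsim(n/S)^l\qquad\text{for }C_l\tau_{j-1}\le n\le\nu'. \tag{3.10}$$

Let $C_{l-1}\tau_{j-1}\le n\le\nu'$ and $s=n/S$. The induction hypothesis, or the bound on $\Gamma_0$ when $l=1$, gives $\Gamma_{l-1}(n)\gtrsim s^{(l-1)(p-1)}$. By (3.8) and (3.9),
$$|\Gamma_l(n)|^{q-1}\lesssim s^{l-1/2},\qquad|\sigma_{l+1}(n)|\lesssim S^{-1}s^{l-1/2}.$$
As $s$ is small, (3.8) yields $\omega_l(n)-\omega_l(n-1)\gtrsim S^{-1}s^{l-1}$. We sum these inequalities and use (3.9) at the time $C_{l-1}\tau_{j-1}$. This gives
$$\omega_l(n)\ge c(n/S)^l-C(C_{l-1}\tau_{j-1}/S)^l,$$
which proves (3.10) for a sufficiently large $C_l$.

For large $k_0$ we have $\tau_j\ge C_d\tau_{j-1}$. Hence $a(n)\gtrsim\varepsilon^{q-1}(n/\theta)^d$ for $\tau_j<n\le\nu'$. For these $n$, (3.7) gives
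$$D(n)\lesssim\varepsilon^q(\theta/n)^{d(p-2)}\le K\theta/n^2.$$
So the sum in (c) is $\lesssim K\theta/\tau_j=2^{-j/2}$, as claimed.

We now treat both cases together. We have
$$y(n)-y(n-1)=\sum_i\varepsilon_ih_i(n)b_i-\sum_i\sigma_{i,1}(n)w_{i,0}. \tag{3.11}$$
The second sum is absent if $p<2$. If $p>2$, then $|\sigma_{i,1}(n)|\lesssim1/S_i$ for all $n$, by (3.8) and $\|R_n\|\le1$.

**Claim 4.** *Assume $(H_\nu)$. Let $j\in I_k$, and let $Y(n)$ be the component of $y(n)$ in $\operatorname{span}\{e_k,e_{k+1}\}$. Then*
$$Y(n)-Y(n-1)=\varepsilon_jh_j(n)b_j+\xi(n),\qquad\sum_{n\text{ in phase }j,\ n\le\nu}\|\xi(n)\|\lesssim2^{-j/4}.$$
*Moreover, the coefficient of $e_{k+2}$ in $y(\tau_j)$ has modulus $\lesssim2^{-j/4}$.*

We examine the terms of (3.11). By (a), the terms of the first sum with $i>j$ contribute, up to time $\tau_j$, at most
$$C\tau_j\sum_{i>j}K_i/\theta_i\lesssim2^{-j/2}.$$
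A term of the first sum with $i<j$ affects $Y$ only if $k(i)\ge k-1$. In that case $i>j/2$ and $j\le i^*$. By (c), these terms contribute $\lesssim\sum_{i>j/2}2^{-i/2}\lesssim2^{-j/4}$.

A term of the second sum affects $Y$ only if $k(i)\ge k-2$. By (3.1) and the definition of $S_i$,
$$\tau_j\sum_{k(i)\ge k-2}1/S_i\lesssim2^{-j}.$$
Finally, the coefficient of $e_{k+2}$ is initially zero, and only the first and third of these three groups change it.

**Claim 5.** *Put $\kappa=1/(4(p_+-1))$. If $(H_\nu)$ holds and $\tau_j\le\nu$, then*
$$\langle y(\tau_j),\varphi_{j+1}\rangle\ge\langle y(\tau_j),\varphi_j\rangle-2\alpha_{j+1}-C2^{-\kappa j}.$$

Write $Y(n)=m(n)u_j+t(n)b_j$. Then $m(n)=\langle y(n),\varphi_j\rangle$, $|m(n)|\le2$ and $|t(n)|\le4$. Since $\psi(m(n)u_j)$ annihilates $b_j$, (2.4) gives
$$t(n)g_j(n)\gtrsim|t(n)|^{p_+}, \tag{3.12}$$
and $g_j(n)=0$ if $t(n)=0$. So $h_j(n)$ has the sign of $-t(n)$. Therefore, throughout phase $j$,
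$$|t(n)|+D_j(n)\le|t(n-1)|+2\|\xi(n)\|. \tag{3.13}$$

It follows that the sum of $D_j(n)$ over the phase is $\lesssim1$. The phase contains at least $\theta_j/2$ integers $n\le\theta_j$. By (b), one of them satisfies $|g_j(n)|\lesssim1/K_j$, and then $|t(n)|\lesssim2^{-\kappa j}$ by (3.12). Using (3.13) and Claim 4, we conclude that $|t(\tau_j)|\lesssim2^{-\kappa j}$.

The functional $\varphi_{j+1}$ is supported on the coordinates $k,k+1,k+2$. Hence, by the last part of Claim 4,
$$\langle y(\tau_j),\varphi_{j+1}\rangle\ge m(\tau_j)(1-\alpha_{j+1})-|t(\tau_j)|-C2^{-j/4}.$$
The claim follows.

**Claim 6.** *If $k_0$ is large, then $(H_\nu)$ holds for every $\nu$.*

We have $\langle y(0),\varphi_{j_0}\rangle=1-\alpha_{j_0}$, so $(H_0)$ holds. Assume $(H_\nu)$. Since $\langle b_j,\varphi_j\rangle=0$, Claim 4 shows that, up to time $\nu$, the quantity $\langle y(n),\varphi_j\rangle$ changes by at most $C2^{-j/4}$ during phase $j$. Together with Claim 5 and (3.2), this gives
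$$\langle y(\nu),\varphi_{j(\nu)}\rangle\ge1-2\sum_{j\ge j_0}\alpha_j-C\sum_{j\ge j_0}2^{-\kappa j}\ge1-\beta/2.$$
By (a), (3.11) and (3.2), we also have
$$\|y(\nu+1)-y(\nu)\|+2\|\varphi_{j(\nu+1)}-\varphi_{j(\nu)}\|_q\le\beta/2.$$
Both inequalities hold once $k_0$ exceeds a bound which is independent of $\nu$. They imply $(H_{\nu+1})$, and the theorem is proved. □

### 3.2. Two subspaces of a uniformly convex space

Recall that $\ell_p$ is *finitely representable* in $E$ if $E$ contains $(1+\eta)$-isomorphic copies of $\ell_p^n$ for all $n$ and all $\eta>0$.

**Theorem 3.2.** *Let $E$ be uniformly convex, and suppose that $\ell_p$ is finitely representable in $E$ for some $1<p<\infty$, $p\ne2$. Then $E$ has two closed subspaces with an unbounded alternating orbit.*

*Proof.* We construct increasing finite-dimensional subspaces $M_k,N_k$, points $v_k\in M_k$ with $\|v_{k+1}-v_k\|\le2^{-k}$, and integers $n_k$ such that
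$$\|(P_{M_k}P_{N_k})^{n_i}v_k\|>i,\qquad1\le i\le k. \tag{3.14}$$
This suffices. Indeed, let $M$ and $N$ be the closures of the two unions and let $v=\lim v_k$. Then Lemma 2.1 gives $\|(P_MP_N)^{n_i}v\|\ge i$ for all $i$.

Start with $M_0=N_0=\{0\}$ and $v_0=0$. Given stage $k$, put $G=M_k+N_k$. By Lemma 2.1 i), there is $\eta\in(0,2^{-k-1})$ with the following property. In any space whose modulus of convexity is at least that of $E$, moving a starting point of norm $\|v_k\|$ by $\eta$ changes the iterates with indices $n_1,\dots,n_k$ by less than the margins in (3.14), whatever the two subspaces.

In Theorem 3.1, both subspaces are closures of increasing unions of finite-dimensional spaces of finitely supported vectors. By Lemma 2.1 and homogeneity, there are therefore subspaces $M',N'$ of some $\ell_p^m$, a vector $w_0\in M'$ and an integer $n_{k+1}$ such that
$$\|w_0\|_p=\eta,\qquad\|(P_{M'}P_{N'})^{n_{k+1}}w_0\|_p>k+1.$$

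Let $\{g_i\}$ be dense in $G$. Repeated use of Lemma 2.4 gives embeddings $U_\nu:\ell_p^m\to E$, with $\|w\|_p\le\|U_\nu w\|\le(1+1/\nu)\|w\|_p$, such that each function $w\mapsto\|g_i+U_\nu w\|$, $i\le\nu$, oscillates by less than $1/\nu$ on the unit sphere. Along a subsequence, the limit
$$|(g,w)|=\lim_\nu\|g+U_\nu w\|$$
exists locally uniformly on $G\oplus\ell_p^m$. It depends only on $g$ and $\|w\|_p$. By convexity, $|(g,w)|\ge\max\{\|g\|,\|w\|_p\}$, so it is a norm. The resulting space embeds isometrically in an ultrapower of $E$, so its modulus of convexity is at least that of $E$. In particular, $|(g,w)|$ is strictly increasing in $\|w\|_p$.

Consider alternating projections onto $M_k\oplus M'$ and $N_k\oplus N'$ in this norm. The orbit of $(v_k,0)$ is the old orbit. By the choice of $\eta$, the orbit of $(v_k,w_0)$ still satisfies the $k$ inequalities (3.14). Its second component is exactly the orbit of $w_0$ in $\ell_p^m$, so it also satisfies the inequality with $i=k+1$.

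In finite dimensions, nearest points depend continuously on the point and on the strictly convex norm. Hence these $k+1$ strict inequalities hold in $E$ for
$$M_{k+1}=M_k+U_\nu M',\qquad N_{k+1}=N_k+U_\nu N',\qquad v_{k+1}=v_k+U_\nu w_0,$$
when $\nu$ is a sufficiently large index of the subsequence. □

By the Maurey–Pisier theorem [14], Theorem 3.2 covers every uniformly convex space which fails to have type $2-\eta$ or cotype $2+\eta$ for some $\eta\in(0,1)$. We do not decide the two-subspace problem in the remaining spaces.

### 3.3. Three hyperplanes

**Theorem 3.3.** *Let $E$ be smooth, strictly convex and reflexive, with $\dim E\ge3$. The following statements are equivalent:*

i) *$E$ is a Hilbert space;*

ii) *cyclic projections onto any finite family of closed subspaces converge in norm;*

iii) *cyclic projections onto any three closed hyperplanes through the origin have bounded orbits.*

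*If $E$ is not a Hilbert space, there are such hyperplanes $H_1,H_2,H_3$ with the following property. For all $\gamma_1,\gamma_2,\gamma_3>0$, the product, in any order, of the linear operators $I-\gamma_i(I-P_{H_i})$ has a real eigenvalue greater than $1$.*

*Proof.* The implication i) ⇒ ii) is Halperin's theorem [10], and ii) ⇒ iii) is clear. It remains to prove the last assertion. Choose a three-dimensional subspace $Y$ in which the parallelogram law fails. Its duality mapping is $J_Yv=(Jv)|_Y$. We compute determinants in dual bases of $Y$ and $Y^*$.

**Claim 1.** *There are unit vectors $v_1,v_2,v_3\in Y$ with*
$$\Delta:=\det(v_1,v_2,v_3)\det(J_Yv_1,J_Yv_2,J_Yv_3)<0.$$

Suppose that $\Delta\ge0$ for all triples. Let $Z=\operatorname{span}\{v_1,v_2\}$ be a plane and let $v\in Z$. Approaching $v$ from the two sides of $Z$, we find that $\det(J_Yv_1,J_Yv_2,J_Yv)=0$. The functionals $J_Yv_1$ and $J_Yv_2$ are independent, so $J_Y(Z)$ lies in their span. Hence some $u\ne0$ satisfies $\langle u,J_Yv\rangle=0$ for all $v\in Z$.

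It follows that $u\notin Z$, and that $\|v+tu\|\ge\|v\|$ for all $v\in Z$ and $t\in\mathbb R$. So $Z$ is the range of a projection of norm one. Since $Z$ was arbitrary, Lemma 2.5 shows that $Y$ is Euclidean, a contradiction.

**Claim 2.** *The hyperplanes $H_i=\ker f_i$, where $f_i=Jv_i$, have the required property.*

By (2.1), the $i$-th operator is $F_ix=x-\gamma_i\langle x,f_i\rangle v_i$. It leaves $Y$ invariant. Since $\Delta$ does not depend on the order of the vectors, it suffices to consider $F=F_3F_2F_1$. We have
$$x-Fx=\gamma_1\langle x,f_1\rangle v_1+\gamma_2\langle F_1x,f_2\rangle v_2+\gamma_3\langle F_2F_1x,f_3\rangle v_3.$$
The three functionals of $x$ on the right arise from $f_1,f_2,f_3$ by a triangular transformation with unit diagonal. Therefore
$$\det\big((I-F)|_Y\big)=\gamma_1\gamma_2\gamma_3\Delta<0.$$
The characteristic polynomial $\det(\lambda I-F|_Y)$ is thus negative at $\lambda=1$. It tends to $+\infty$ as $\lambda\to\infty$, so it has a root greater than $1$. □

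## 4. Applications

### 4.1. Split problems with multiple output sets

Let $T_i:E\to E_i$ be bounded linear operators and let $L_i\subset E_i$ be closed convex sets, $0\le i\le m$, with $E_0=E$ and $T_0=I$. The split feasibility problem asks for $x$ with $T_ix\in L_i$ for every $i$. Without a hybrid or shrinking correction, the direct cyclic analogue of Byrne's iteration [7] is
$$x_{n+1}=x_n-\gamma_iJ_E^{-1}T_i^*J_{E_i}(T_ix_n-P_{L_i}T_ix_n),\qquad i=n\bmod(m+1). \tag{4.1}$$
If $E_i=E$ and $T_i=I$, this step is $I-\gamma_i(I-P_{L_i})$. Theorems 3.1 and 3.3 therefore give the following result.

**Corollary 4.1.**

i) *Let $E$ be a smooth, strictly convex and reflexive space of dimension at least three which is not a Hilbert space. There is a consistent problem with $m=2$ for which (4.1) has an exponentially growing orbit, whatever the constants $\gamma_0,\gamma_1,\gamma_2>0$.*

ii) *In every infinite-dimensional $L_p(\mu)$, $1<p<\infty$, $p\ne2$, there is a consistent problem with $m=1$ for which (4.1), with $\gamma_0=\gamma_1=1$, has an orbit tending to infinity.*

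The projection onto a closed convex set is the metric resolvent of its normal cone operator. So these are also examples for the split common zero point problem. When $E$ is uniformly convex, the corrected algorithms of [20] converge strongly on the same examples.

### 4.2. The alternating algorithm

**Corollary 4.2.** *In every infinite-dimensional $L_p(\mu)$, $1<p<\infty$, $p\ne2$, there are closed subspaces $M,N$ and a vector $v\in M+N$ such that the vectors*
$$\big((I-P_M)(I-P_N)\big)^nv$$
*have norm at least $1/2$ and have no norm convergent subsequence.*

*Proof.* Take $v=d_1$ for the orbit in Theorem 3.1, and apply (2.2) and Lemma 2.2. □

The error of best approximation of $v$ from $M+N$ is zero. Hence the assumption in [8, 18] that the sum is closed cannot be omitted.

### 4.3. Generalized projections

Let $X$ be uniformly convex and uniformly smooth. The generalized projection $\Pi_W\xi$ of $\xi\in X$ onto a closed subspace $W$ is the minimizer of $\|\eta\|^2-2\langle\eta,J_X\xi\rangle+\|\xi\|^2$ over $\eta\in W$ (see [1]).

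**Corollary 4.3.** *In every infinite-dimensional $L_q(\mu)$, $1<q<\infty$, $q\ne2$, there are closed subspaces $W_1,W_2$ and a point $\xi$ such that $\{(\Pi_{W_1}\Pi_{W_2})^n\xi\}$ has no norm convergent subsequence.*

*Proof.* Write $L_q(\mu)=E^*$ with $E=L_p(\mu)$, and let $J=J_E$. For a closed subspace $L\subset E$, the point $\eta=\Pi_{L^\perp}\xi$ is characterized by $\eta\in L^\perp$ and $J^{-1}\xi-J^{-1}\eta\in L$. By (2.1), this gives the known identity
$$\Pi_{L^\perp}=J(I-P_L)J^{-1}.$$
Take $W_1=M^\perp$, $W_2=N^\perp$ and $\xi=Jv$, with $M$, $N$ and $v$ as in Corollary 4.2. The conclusion follows because $J^{-1}$ is continuous. □
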